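# Retrofit Modules for Decentralized LQG Control with Shared Interconnection Signals: Exact Optimum and Sharp Price of Decentralization under Efficient Boundary Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-cost LQG control of a continuous-time network by $N$ operators, each of which measures the state of its own subsystem and all interconnection signals. The information structure is nonclassical, because the operators can signal to one another through the plant. Besides regularity conditions, we assume that disturbances enter wherever control inputs do, and that every subsystem has an actuator on its boundary.

Suppose that in each subsystem boundary actuation is as efficient as any other actuation, relative to the disturbance and the input cost. We prove that the optimal cost over all nonlinear and randomized controllers is then the centralized cost plus the value of one semidefinite program per operator, for arbitrary dimensions and coupling strengths. The optimum is approached by a common linear feedback together with periodic retrofit modules.

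If the efficiency is also the same in all subsystems, the optimal cost is at most $\frac12\bigl(N+1+\sqrt{(N-1)(N+3)}\bigr)$ times the centralized cost, and this constant is best possible. For linear time-invariant controllers the same ratio is unbounded, already for two operators. When the efficiencies differ, the cost formula and the upper bound hold up to explicit factors.

**Keywords:** Retrofit control, Modular design, Decentralized control, Nonclassical information, Semidefinite programming.

## 1 Introduction

A large network is usually run by several operators, none of which sees inside the subsystems of the others. Retrofit control [1–3] lets each of them add a local controller without endangering the stability of the whole. Its main resource is the measurement of interconnection signals. With these, an output rectifier removes the influence of the rest of the network, called the environment, from the local measurements.

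Ishizaki, Kawaguchi, Sasahara and Imura [2] showed how one operator can build an approximate environment model into the rectifier. They proposed as future work the analysis of several operators doing so at once, each with its own model. For simultaneous retrofit controllers, an upper bound on the closed-loop norm is available [3]. Such a bound leaves three questions open.

- What is the best performance that any controllers could obtain from these measurements?
- Does a modular structure reach it?
- How much is lost relative to centralized control?

The difficulty is that an operator's input moves the interconnection signals and so reveals part of its private state. When such signaling is possible, linear controllers need not be optimal [4]. The main exact results in decentralized LQG control assume partial nestedness or quadratic invariance, which remove the incentive to signal [5–7]. Neither property holds here in general. Outside these classes, there are exact solutions of certain two-stage teams [8] and a constant-factor approximation for scalar plants with two controllers [9]. With partially shared observations, the dependence of the estimation error on the private inputs is a recognized obstacle [10]. Recent work studies the plant as a communication channel [11] and uses that channel for decentralized control [12].

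This paper answers the three questions for the LQG criterion. We assume local state measurement, shared interconnection signals, disturbances in every actuated channel, and a boundary actuator in every subsystem.

1. If boundary actuation is the most efficient actuation in each subsystem, the optimal cost over all nonlinear controllers is given by one Riccati equation and $N$ uncoupled semidefinite programs (Theorem 3.2).
2. Under the same condition, the optimum is approached by a common feedback and one periodic retrofit module per operator. A module depends on its environment through two matrices of local size. Errors in these matrices do not affect stability (Theorem 3.1 and Corollary 3.1).
3. If the efficiency is also equal across subsystems, the worst-case ratio of decentralized to centralized cost is exactly
$$\lambda_N:=\tfrac12\Bigl(N+1+\sqrt{(N-1)(N+3)}\Bigr)<N+1$$
(Theorems 3.3 and 4.1). For two operators, $\lambda_2=2.618\ldots$

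To our knowledge, neither an exact solution nor a sharp dimension-free ratio was known for a comparable class of bidirectionally coupled vector problems with signaling.

Several ingredients come from earlier work. Conditional independence of local states given common information was used by Mahajan [13] for control sharing. The relation between information and signal energy in continuous time is due to Duncan [14]. Semidefinite programs over error covariances were developed by Tanaka and coauthors for an explicit channel with a price on information [15,16]. Our entropy inequality is related to the signal-to-noise bound for stabilization in [17]. The benefit of time variation in decentralized control goes back to Anderson and Moore [18]. The new points are a converse that remains tight when the same inputs both control and signal, and the duality argument that gives $\lambda_N$.

Section 2 formulates the problem and gives an example in which time-invariant design fails. Section 3 constructs the modules, proves their optimality, and bounds the price of decentralization. Section 4 solves the example and shows that the bound is sharp. Section 5 concludes.

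**Notation.** The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $\operatorname{col}$ stacks vectors or matrices. We write $\operatorname{tr}_+A$ for the sum of $\max(\operatorname{Re}\lambda,0)$ over the eigenvalues of $A$, so that $\operatorname{tr}_+A\ge\operatorname{tr}A$. Relative entropy is denoted by $\mathcal D(\cdot\|\cdot)$ and Wiener measure by $\mathbb W$.

## 2 Problem Formulation and Preliminaries

### 2.1 General Formulation

Consider $N\ge2$ subsystems. Subsystem $i$ has a boundary state $w_i$, which is its interconnection signal, and an interior state $\xi_i\in\mathbb R^{n_i}$, which may be absent. With $w=\operatorname{col}(w_1,\dots,w_N)$, the dynamics are

$$
\begin{aligned}
dw_i&=M_iw\,dt+V_i\,dy_i, & dy_i&=(C_i\xi_i+D_iu_i)\,dt+d\beta_i,\\
d\xi_i&=(A_i\xi_i+L_iw)\,dt+W_i\,d\eta_i,\qquad & d\eta_i&=H_iu_i\,dt+d\beta_i'.
\end{aligned}\tag{1}
$$

All $\beta_i,\beta_i'$ are independent standard Brownian motions, and all initial values are zero. The processes $y_i$ and $\eta_i$ are the accumulated forcing of the boundary and of the interior. In the state $x=\operatorname{col}(w_1,\xi_1,\dots,w_N,\xi_N)$, the network reads

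$$dx=(\mathbf Ax+\mathbf Bu)\,dt+\mathbf W\,d\boldsymbol\beta .$$

The block columns of $\mathbf B$ and $\mathbf W$ belonging to subsystem $i$ satisfy

$$\mathbf B_i=\mathbf W_i\Theta_i,\qquad \Theta_i:=\operatorname{col}(D_i,H_i).$$

For a given $\mathbf Q\succeq0$, which may couple all subsystems, the cost is

$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\bigl(x^{\mathsf T}\mathbf Qx+|u|^2\bigr)dt .$$

Positive definite weights on the individual $u_i$ can be absorbed by scaling. The following assumption holds throughout.

**Assumption 2.1.** For each $i$, the matrix $V_i$ has full column rank, $(A_i,W_i)$ is controllable, and $D_i\ne0$. Moreover, $(\mathbf A,\mathbf B)$ is stabilizable and $(\mathbf Q,\mathbf A)$ is detectable.

**Definition 2.1.** A decentralized controller specifies each $u_i(t)$ as a nonanticipative measurable functional of $(r,w,\xi_i)$, where $r$ is a random seed drawn at time zero, independently of the noise. It is *admissible* if (1) has a solution, possibly weak, with $\sup_t\mathbb E|x(t)|^2<\infty$ and $\mathbb E\int_0^T|u|^2dt<\infty$ for all $T$. The infimum of $J$ over admissible controllers is $J^\star$. The infimum over admissible finite-dimensional linear periodic controllers is $J_{\rm per}$.

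For $N=2$, each operator measures its own state and the signals on both sides of the interface. This is the measurement pattern of [2] with a full local state. For $N\ge3$, all interconnection signals are shared.

One unit of input energy produces a forcing of energy at most $\|\Theta_i\|^2$, in units of the disturbance intensity. On the boundary alone it produces at most $\|D_i\|^2$. We compare these efficiencies by

$$\kappa_i:=\frac{\|\Theta_i\|^2}{\|D_i\|^2}\ge1,\qquad \kappa:=\frac{\max_i\|\Theta_i\|^2}{\min_i\|D_i\|^2}\ge\max_i\kappa_i .\tag{2}$$

In particular, $\kappa_i=1$ if subsystem $i$ is actuated only on its boundary.

> **NOTE.** A linear subsystem that interacts through $w$ and has a nonsingular disturbance covariance can always be written as in (1). It suffices to choose the interior coordinates so that their noise is uncorrelated with that of $w_i$.
>
> Networks of second-order oscillators also have this form if every node $k$ is driven by an independent white force of intensity $\sigma_k^2>0$. Here $w_i$ collects the angles and frequencies of the nodes with links to other subsystems. Let some nodes have a control force, with cost weight $r_k$. Then $\kappa_i=1$ exactly when the least value of $r_k\sigma_k^2$ among the actuated nodes of subsystem $i$ occurs at a boundary node. If these products are all equal and every subsystem has an actuated boundary node, then $\kappa=1$. The graph, the inertias and the coupling constants play no role in (2).

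### 2.2 Review of Centralized Control and Likelihood Formulas

Let $P\succeq0$ be the unique positive semidefinite solution of

$$\mathbf A^{\mathsf T}P+P\mathbf A+\mathbf Q=P\mathbf B\mathbf B^{\mathsf T}P,\tag{3}$$

and put $\mathbf F:=-\mathbf B^{\mathsf T}P$. Then $\mathbf A+\mathbf B\mathbf F$ is Hurwitz, and the optimal centralized cost is $J_{\rm c}:=\operatorname{tr}(\mathbf W^{\mathsf T}P\mathbf W)$. By Itô's formula, every admissible controller satisfies

$$J=J_{\rm c}+\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|u-\mathbf Fx|^2dt .\tag{4}$$

We also use two standard consequences of the innovation representation and the density formula for diffusion-type processes [19, Chapter 7]. The seed is included by conditioning on it.

**Proposition 2.1.** Let $d\zeta=a\,dt+d\beta$ on $[0,T]$ with $\zeta(0)=0$. Here $\beta$ is a standard Brownian motion of a filtration, $a$ is progressively measurable with $\mathbb E\int_0^T|a|^2dt<\infty$, and $r$ is measurable at time zero. Put $\mathbb P_0=\operatorname{Law}(r)\otimes\mathbb W$.

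(a) The relative entropy is
$$\mathcal D\bigl(\operatorname{Law}(r,\zeta)\,\|\,\mathbb P_0\bigr)=\frac12\,\mathbb E\int_0^T\bigl|\mathbb E[a(t)\mid r,\zeta_{[0,t]}]\bigr|^2dt .$$

(b) If $a$ is a nonanticipative functional of $(r,\zeta)$, then $\operatorname{Law}(r,\zeta)$ has a density with respect to $\mathbb P_0$. It equals $\exp\bigl(\int_0^Ta^{\mathsf T}d\zeta-\frac12\int_0^T|a|^2dt\bigr)$ where $\int_0^T|a|^2dt<\infty$, and zero elsewhere.

### 2.3 Motivating Example

Let $N=2$, with $w_1\in\mathbb R$, $\xi_1,w_2\in\mathbb R^2$, and

$$dw_1=(-w_1+u_1)dt+d\beta_1,\quad d\xi_1=-\xi_1dt+d\beta_1',\quad dw_2=(-w_2+u_2)dt+d\beta_2 .\tag{5}$$

For a parameter $g\ge2$, take $x^{\mathsf T}\mathbf Qx=(g^2+2g)|w_2-\xi_1|^2$. Thus operator 2 must track a state that only operator 1 sees. Here $\kappa=1$, $x^{\mathsf T}Px=g|w_2-\xi_1|^2$, and $J_{\rm c}=4g$.

**Proposition 2.2.** In (5), every admissible controller with proper rational transfer matrices has $J\ge(g^2+2g)/2$, whatever its order.

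*Proof.* The noise $\beta_1'$ reaches subsystem 2 and its controller only through the scalar $w_1$. Hence the closed-loop transfer matrix $G$ from this noise to $w_2$ has rank at most one. The squared Frobenius distance from $G(\mathrm i\omega)$ to $(1+\mathrm i\omega)^{-1}I_2$ is therefore at least $(1+\omega^2)^{-1}$. By Parseval's identity, the stationary variance of $w_2-\xi_1$ is at least $1/2$. $\square$

Time-invariant design thus loses an unbounded factor relative to $J_{\rm c}$. Section 4.1 shows that $J^\star=8g-4$, so the loss is not caused by the information structure.

## 3 Theoretical Developments

### 3.1 State-Space Analysis: Construction of Periodic Retrofit Modules

Let $S_i$ be the matrix that embeds $\xi_i$ into $x$, and define

$$F_i:=-\mathbf B_i^{\mathsf T}PS_i,\qquad \Psi_i:=\sum_{j\ne i}S_i^{\mathsf T}P\mathbf B_j\mathbf B_j^{\mathsf T}PS_i .\tag{6}$$

The gain $F_i$ is the centralized response of operator $i$ to its own interior state. The matrix $\Psi_i$ measures the cost of the other operators' not knowing that state. This pair will serve as the environment model of operator $i$.

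We drop the index $i$ when only one subsystem is involved. For $\Sigma\succ0$ and a gain $K$, put $A_K=A+WHK$, $C_K=C+DK$, and

$$
\begin{aligned}
Z&:=A_K\Sigma+\Sigma A_K^{\mathsf T}+WW^{\mathsf T}-\Sigma C_K^{\mathsf T}C_K\Sigma,\\
f&:=\operatorname{tr}\bigl[\bigl((K-F)^{\mathsf T}(K-F)+\Psi\bigr)\Sigma\bigr],\qquad p:=\operatorname{tr}(\Sigma^{-1}Z).
\end{aligned}
$$

We call $(\Sigma,K)$ *feasible* if $Z\succeq0$. For $\mu>0$, the *local program* is

$$\gamma(\mu):=\inf\{f+\mu p:\ \Sigma\succ0,\ Z\succeq0\}.\tag{7}$$

If there is no interior state, we set $\gamma=0$. Below, $\Sigma$ will be the covariance of the part of $\xi$ that remains private, and $p$ the signal power needed to hold it at that level.

**Proposition 3.1.** There is a pair with $Z\succ0$. If $\mu\le\|\Theta\|^{-2}$, then (7) is a semidefinite program in $\Sigma$ and $Y=K\Sigma$.

*Proof.* By controllability, the Riccati equation $A\Sigma+\Sigma A^{\mathsf T}+WW^{\mathsf T}=\Sigma(C^{\mathsf T}C+I)\Sigma$ has a solution $\Sigma\succ0$. With $K=0$, this gives $Z=\Sigma^2\succ0$.

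The matrix $Z$ is concave in $(\Sigma,Y)$. By a Schur complement, $Z\succeq0$ is equivalent to

$$\begin{bmatrix}A\Sigma+\Sigma A^{\mathsf T}+WHY+(WHY)^{\mathsf T}+WW^{\mathsf T}&(C\Sigma+DY)^{\mathsf T}\\ C\Sigma+DY&I\end{bmatrix}\succeq0 .\tag{8}$$

Expanding the objective gives

$$f+\mu p=\operatorname{tr}(\Phi\Sigma^{-1}\Phi^{\mathsf T})+\operatorname{tr}\bigl[(F^{\mathsf T}F+\Psi-\mu C^{\mathsf T}C)\Sigma\bigr]-2\operatorname{tr}\bigl[(F+\mu D^{\mathsf T}C)^{\mathsf T}Y\bigr]+2\mu\operatorname{tr}A,$$

where $\Phi=\operatorname{col}\bigl((I-\mu\Theta^{\mathsf T}\Theta)^{1/2}Y,\ \mu^{1/2}(W^{\mathsf T}+HY)\bigr)$ is affine in $Y$. The first term is the least value of $\operatorname{tr}\Pi$ subject to $\begin{bmatrix}\Pi&\Phi\\ \Phi^{\mathsf T}&\Sigma\end{bmatrix}\succeq0$. $\square$

Next we build a controller from a feasible pair. Write $\Sigma^{-1}Z\Sigma^{-1}=\sum_{k=1}^{n}c_kc_k^{\mathsf T}$, and choose an input direction $d_0$ with $|Dd_0|=1$ and $|d_0|=\|D\|^{-1}$. For a frequency $\omega>0$, put

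$$K(t)=K+\sqrt2\,d_0\sum_{k=1}^{n}\cos(k\omega t)\,c_k^{\mathsf T},\qquad C(t)=C+DK(t).$$

Given a base input $\bar u$, the *module* is

$$
\begin{aligned}
d\bar\xi&=(A\bar\xi+Lw+WH\bar u)\,dt+\Sigma C(t)^{\mathsf T}\bigl(dy-(C\bar\xi+D\bar u)\,dt\bigr),\\
u&=\bar u+K(t)(\xi-\bar\xi).
\end{aligned}\tag{9}
$$

The signal $y_i$ is available because $dy_i=V_i^\dagger(dw_i-M_iw\,dt)$. An integration by parts realizes (9) without differentiating $w$. The first equation acts as an output rectifier. It does not use $\xi$, so the other operators can run a copy of it whenever they know $\bar u$.

**Theorem 3.1.** Let each operator choose a feasible pair. The following hold for all sufficiently large $\omega$.

(a) The rectified signal $e_i=\xi_i-\bar\xi_i$ obeys an exponentially stable linear equation driven only by $\beta_i$ and $\beta_i'$, however $\bar u_i$ and the signals $w_j$, $j\ne i$, are generated.

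(b) With $\bar u=\mathbf F\bar x$ and $\bar x=\operatorname{col}(w_1,\bar\xi_1,\dots,w_N,\bar\xi_N)$, the controller is admissible, and

$$J=J_{\rm c}+\sum_{i=1}^N\bigl(f_i+\|D_i\|^{-2}p_i\bigr)+O(1/\omega).\tag{10}$$

*Proof.* Subtracting (9) from (1) gives

$$de=\bigl(A+WHK(t)-\Sigma C(t)^{\mathsf T}C(t)\bigr)e\,dt+W\,d\beta'-\Sigma C(t)^{\mathsf T}d\beta .\tag{11}$$

The mean of $C(t)^{\mathsf T}C(t)$ over a period is $\Xi=C_K^{\mathsf T}C_K+\Sigma^{-1}Z\Sigma^{-1}$. Hence (11) has mean drift matrix $\bar A=A_K-\Sigma\Xi$ and mean noise covariance $WW^{\mathsf T}+\Sigma\Xi\Sigma$. By the definition of $Z$,

$$\bar A\Sigma+\Sigma\bar A^{\mathsf T}+WW^{\mathsf T}+\Sigma\Xi\Sigma=0 .$$

Suppose that $v^*\bar A=\lambda v^*$ with $v\neq 0$ and $\operatorname{Re}\lambda\ge0$. The last identity forces $v^*W=0$ and $v^*\Sigma\Xi=0$. Then $v^*A=\lambda v^*$, which contradicts controllability. So $\bar A$ is Hurwitz.

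The covariance of $e$ satisfies a linear differential equation whose coefficients are periodic in $\omega t$. The averaged equation has the exponentially stable equilibrium $\Sigma$. By the averaging theorem [20, Section 10.4], for large $\omega$ the covariance equation has an exponentially stable periodic solution $\Sigma+O(1/\omega)$. Stability of the covariance equation implies that of (11). This proves (a).

For (b), every operator can compute $\bar x$ from $w$. Since $x-\bar x=\sum_iS_ie_i$, we have $u-\mathbf Fx=\sum_i\rho_i$. Here $\rho_i$ has $i$th block $(K_i(t)-F_i)e_i$ and $j$th block $\mathbf B_j^{\mathsf T}PS_ie_i$ for $j\ne i$. Admissibility follows because $\mathbf A+\mathbf B\mathbf F$ is Hurwitz.

The $\rho_i$ are independent and have zero mean. The mean of $(K(t)-F)^{\mathsf T}(K(t)-F)$ over a period is

$$(K-F)^{\mathsf T}(K-F)+\|D\|^{-2}\Sigma^{-1}Z\Sigma^{-1}.$$

Thus the long-run average of $\mathbb E|\rho_i|^2$ is $f_i+\|D_i\|^{-2}p_i+O(1/\omega)$, and (10) follows from (4). $\square$

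Part (a) is the retrofit property. Attach subsystem $i$ to any linear environment, with any preexisting linear feedback for $\bar u_i$, such that the loop is exponentially stable. Inserting the module produces a cascade with (11) upstream and the preexisting loop downstream, as in [2]. Stability is therefore preserved.

The distinct carrier frequencies let a single boundary actuator transmit all interior directions. They remove the nonconvex rank constraint that arises for a constant channel gain [16, Remark 2].

### 3.2 Information-Theoretic Analysis: Optimality among Nonlinear Controllers

Fix any admissible controller with $J<\infty$. Let $\mathcal Y_t$ be generated by $r$ and $y_{[0,t]}$, where $y=\operatorname{col}(y_1,\dots,y_N)$. Equivalently, it is generated by $r$ and $w_{[0,t]}$. A hat denotes a progressively measurable version of the conditional expectation given $\mathcal Y_t$. In this subsection,

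$$e_i:=\xi_i-\hat\xi_i,\qquad \tilde u_i:=u_i-\hat u_i .$$

The time-averaged second moments of these signals are bounded. Choose a sequence $T\to\infty$ along which they all converge, and write $\langle\cdot\rangle$ for the limit of $T^{-1}\mathbb E\int_0^T(\cdot)\,dt$.

**Lemma 3.1.** For each $t$, the paths $\eta_1,\dots,\eta_N$ on $[0,t]$ are conditionally independent given $\mathcal Y_t$. Moreover,

$$J\ge J_{\rm c}+\sum_{i=1}^N\bigl\langle|\tilde u_i-F_ie_i|^2+e_i^{\mathsf T}\Psi_ie_i\bigr\rangle .\tag{12}$$

*Proof.* By (1), $w$ is a causal functional of $y$, and $\xi_i$ is a causal functional of $(y,\eta_i)$. Hence the drift of $(y_i,\eta_i)$ is a nonanticipative functional of $(r,y,\eta_i)$.

Apply Proposition 2.1(b) on $[0,t]$ to the stack of all $(y_i,\eta_i)$. The density is a product of $N$ factors, the $i$th of which depends only on $(r,y,\eta_i)$. Under $\mathbb P_0$, the $\eta_i$ are independent given $(r,y)$, and a density of this product form preserves that property.

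Now write $u-\mathbf Fx=(\hat u-\mathbf F\hat x)+\sum_i\rho_i$, where $\rho_i$ has $i$th block $\tilde u_i-F_ie_i$ and $j$th block $\mathbf B_j^{\mathsf T}PS_ie_i$ for $j\ne i$. Each $\rho_i(t)$ is a function of $(r,y,\eta_i)$ on $[0,t]$ and has zero conditional mean. The $N+1$ terms are therefore orthogonal in $L^2$. Dropping the first one in (4) gives (12). $\square$

The next lemma gives two constraints on the moments that any controller can produce. For a fixed subsystem, put $\Sigma=\langle ee^{\mathsf T}\rangle$ and $Y=\langle\tilde ue^{\mathsf T}\rangle$.

**Lemma 3.2.** The pair $(\Sigma,Y)$ satisfies (8). Moreover, for every constant matrix $\Gamma$,

$$\bigl\langle|Ce+D\tilde u|^2\bigr\rangle+\bigl\langle|H\tilde u-\Gamma e|^2\bigr\rangle\ \ge\ 2\operatorname{tr}_+(A+W\Gamma).\tag{13}$$

*Proof.* We first prove (8). The process $X=\operatorname{col}(\xi_i,y_i)$ has a square-integrable drift $a$ and noise covariance $\Omega=\operatorname{diag}(WW^{\mathsf T},I)$. By the tower property, $m=\hat X-\int\hat a\,dt$ is a square-integrable $\mathcal Y_t$-martingale. Therefore

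$$
\begin{aligned}
\mathbb E[XX^{\mathsf T}](T)&=\int_0^T\mathbb E[aX^{\mathsf T}+Xa^{\mathsf T}]\,dt+T\Omega,\\
\mathbb E[\hat X\hat X^{\mathsf T}](T)&=\int_0^T\mathbb E[\hat a\hat X^{\mathsf T}+\hat X\hat a^{\mathsf T}]\,dt+\mathbb E[mm^{\mathsf T}](T).
\end{aligned}
$$

Put $\tilde X=X-\hat X=\operatorname{col}(e,0)$ and $\tilde a=a-\hat a=\operatorname{col}(Ae+WH\tilde u,\ Ce+D\tilde u)$. Subtraction gives

$$\int_0^T\mathbb E[\tilde a\tilde X^{\mathsf T}+\tilde X\tilde a^{\mathsf T}]\,dt+T\Omega=\mathbb E[\tilde X\tilde X^{\mathsf T}+mm^{\mathsf T}](T)\succeq0 .$$

Dividing by $T$ and passing to the limit proves (8).

To prove (13), define a process $\nu$ by $\nu(0)=0$ and

$$d\nu=d\eta_i-(H\hat u+\Gamma e)\,dt=(H\tilde u-\Gamma e)\,dt+d\beta_i' .$$

On $[0,T]$, let

$$\mathcal D_T:=\mathcal D\bigl(\operatorname{Law}(r,y,\nu)\,\|\,\operatorname{Law}(r,y)\otimes\mathbb W\bigr).$$

We bound $\mathcal D_T$ from above and from below.

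*Upper bound.* Let $h_j=C_j\xi_j+D_ju_j$ be the drift of $y_j$. By Proposition 2.1(a), the relative entropy of $(r,y)$ with respect to its reference measure $\mathbb P_0$ is $\frac12\sum_j\mathbb E\int_0^T|\hat h_j|^2dt$.

The filtration of $(r,y,\nu)$ is contained in that of $(r,y,\eta_i)$. By Lemma 3.1, for $j\ne i$ the conditional mean of $h_j$ in the latter filtration is still $\hat h_j$. Proposition 2.1(a) and Jensen's inequality therefore bound the corresponding relative entropy of $(r,y,\nu)$ by

$$\frac12\,\mathbb E\int_0^T\Bigl(\sum_{j\ne i}|\hat h_j|^2+|h_i|^2+|H\tilde u-\Gamma e|^2\Bigr)dt .$$

By the chain rule, $\mathcal D_T$ is the difference of these two relative entropies. Since $h_i-\hat h_i=Ce+D\tilde u$, we obtain

$$2\mathcal D_T\le\mathbb E\int_0^T\bigl(|Ce+D\tilde u|^2+|H\tilde u-\Gamma e|^2\bigr)dt .\tag{14}$$

*Lower bound.* Put $\Lambda=A+W\Gamma$. Then

$$d\xi=\Lambda\xi\,dt+(Lw+WH\hat u-W\Gamma\hat\xi)\,dt+W\,d\nu ,$$

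and the second term is $\mathcal Y_t$-adapted. Hence $e(T)=\chi-\chi_0$, where $\chi=\int_0^T\exp(\Lambda(T-t))W\,d\nu$ and $\chi_0$ is a function of $(r,y)$.

Under $\operatorname{Law}(r,y)\otimes\mathbb W$, the vector $\chi$ is a centered Gaussian independent of $\chi_0$. Its covariance is the controllability Gramian $R_T$ of $(\Lambda,W)$ on $[0,T]$. Under this measure, the mean of $\exp(-\frac12|\chi-\chi_0|^2)$ is at most $\det(I+R_T)^{-1/2}$. Apply the variational inequality $\mathcal D(\mathbb P\|\mathbb Q)\ge\mathbb E_{\mathbb P}\phi-\log\mathbb E_{\mathbb Q}\exp\phi$ with $\phi=-\frac12|\chi-\chi_0|^2$. It gives

$$2\mathcal D_T\ge\log\det(I+R_T)-\mathbb E|e(T)|^2 .\tag{15}$$

Since $(\Lambda,W)$ is controllable, $R_1\succeq cI$ for some $c\in(0,1]$. Thus $R_T\succeq c\,UU^{\mathsf T}$ for $T\ge1$, where $U=\exp(\Lambda(T-1))$. By Weyl's inequality, the product of the $k$ largest singular values of $U$ is at least the product of its $k$ largest eigenvalue moduli. Taking $k$ to be the number of eigenvalues of $\Lambda$ with positive real part yields

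$$\log\det(I+R_T)\ge2(T-1)\operatorname{tr}_+\Lambda+n\log c .$$

Finally, $\mathbb E|e(T)|^2$ is bounded. Combining (14) and (15) and dividing by $T$ proves (13). $\square$

We can now compare arbitrary controllers with those of Section 3.1.

**Theorem 3.2.** Let Assumption 2.1 hold, and let $\gamma_i^\star:=\gamma_i(\|\Theta_i\|^{-2})$ be the value of the semidefinite program in Proposition 3.1. Then

$$J_{\rm c}+\sum_{i=1}^N\gamma_i^\star\ \le\ J^\star\ \le\ J_{\rm per}\ \le\ J_{\rm c}+\sum_{i=1}^N\kappa_i\gamma_i^\star .$$

In particular, if $\kappa_i=1$ for all $i$, then

$$J^\star=J_{\rm per}=J_{\rm c}+\sum_{i=1}^N\gamma_i^\star ,$$

and the controllers of Theorem 3.1(b) approach this value.

*Proof.* The upper bound follows from (10), because $f\ge0$ and $\|D_i\|^{-2}=\kappa_i\|\Theta_i\|^{-2}$. For the lower bound, it suffices to show that the $i$th term of (12) is at least $\gamma_i^\star$.

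We first show that $\Sigma\succ0$. Suppose that $\Sigma v=0$. Then $\langle(v^{\mathsf T}e)^2\rangle=0$, and so $Yv=0$. With $\Gamma=\tau W^{\mathsf T}vv^{\mathsf T}$, the left side of (13) does not depend on $\tau$, while the right side is at least $2\operatorname{tr}A+2\tau|W^{\mathsf T}v|^2$. Hence $W^{\mathsf T}v=0$.

The upper left block of (8) is positive semidefinite, and its quadratic form now vanishes at $v$. It therefore annihilates $v$, which gives $\Sigma A^{\mathsf T}v=0$. So $\ker\Sigma$ is an $A^{\mathsf T}$-invariant subspace of $\ker W^{\mathsf T}$. By controllability it is zero.

Put $K=Y\Sigma^{-1}$ and $u^\perp=\tilde u-Ke$, so that $\langle u^\perp e^{\mathsf T}\rangle=0$. By (8), the pair $(\Sigma,K)$ is feasible. The $i$th term of (12) equals $f+\langle|u^\perp|^2\rangle$.

Choose $\Gamma=HK+W^{\mathsf T}\Sigma^{-1}$. Then

$$Ce+D\tilde u=C_Ke+Du^\perp,\qquad H\tilde u-\Gamma e=Hu^\perp-W^{\mathsf T}\Sigma^{-1}e .$$

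Inequality (13) gives

$$\operatorname{tr}(C_K\Sigma C_K^{\mathsf T})+\operatorname{tr}(W^{\mathsf T}\Sigma^{-1}W)+\langle|\Theta u^\perp|^2\rangle\ge2\operatorname{tr}A_K+2\operatorname{tr}(W^{\mathsf T}\Sigma^{-1}W).$$

This says that $\langle|\Theta u^\perp|^2\rangle\ge\operatorname{tr}(\Sigma^{-1}Z)=p$. Therefore

$$f+\langle|u^\perp|^2\rangle\ge f+\|\Theta\|^{-2}p\ge\gamma_i^\star .\qquad\square$$

The proof explains why nonlinearity does not help. The input $u^\perp$ is the part of the private action that is not a constant linear feedback. Whatever its form, it must spend power at least $\|\Theta\|^{-2}p$ to keep the private covariance at $\Sigma$. When $\kappa_i=1$, the carriers in (9) spend exactly this amount in the limit.

Because (10) is additive, the errors of individual environment models do not interact.

**Corollary 3.1.** Let $\kappa_i=1$ for all $i$. Suppose that operator $i$ solves its semidefinite program to within $\delta_i$, with an arbitrary gain $F_i'$ and an arbitrary $\Psi_i'\succeq0$ in place of (6). Then Theorem 3.1 applies to the resulting modules, so stability holds regardless of the modeling errors.

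Suppose in addition that, for some $\varepsilon_i\in[0,1)$, the quadratic form $|u-F_i'e|^2+e^{\mathsf T}\Psi_i'e$ lies between $1-\varepsilon_i$ and $1+\varepsilon_i$ times $|u-F_ie|^2+e^{\mathsf T}\Psi_ie$. Then, with the common feedback $\bar u=\mathbf F\bar x$,

$$J\le J^\star+\sum_{i=1}^N\frac{2\varepsilon_i\gamma_i^\star+\delta_i}{1-\varepsilon_i}+O(1/\omega).$$

*Proof.* Feasibility does not involve $(F_i,\Psi_i)$, which proves the first claim. On the feasible set, the modeled objective lies between $1-\varepsilon_i$ and $1+\varepsilon_i$ times the true one. The chosen pair therefore has true objective at most $((1+\varepsilon_i)\gamma_i^\star+\delta_i)/(1-\varepsilon_i)$. Now apply (10) and Theorem 3.2. $\square$

> **NOTE.** The retrofit property belongs to the modules. The common feedback $\mathbf F\bar x$ requires the network model, and the operators must disclose their rectifiers. Replacing $\mathbf F$ by another stabilizing gain preserves stability, by the same cascade, but in general loses optimality.

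### 3.3 Duality Analysis: Price of Decentralization

The values $\gamma_i^\star$ depend on all the network data. We now bound their sum by $J_{\rm c}$ alone. The only further ingredient is the Riccati equation (3), restricted to the interior states.

**Theorem 3.3.** Under Assumption 2.1,

$$J^\star\le J_{\rm per}\le\bigl(1+\kappa(\lambda_N-1)\bigr)J_{\rm c}.$$

In particular, $J^\star\le\lambda_NJ_{\rm c}$ if $\kappa=1$.

*Proof.* Put $\theta=\lambda_N-1$. This is the positive solution of

$$\theta=(N-1)(1+1/\theta).\tag{16}$$

We make two reductions. First, we may assume $\mathbf Q\succ0$, and hence $P\succ0$. Indeed, adding $\varepsilon I$ to $\mathbf Q$ does not decrease $J_{\rm per}$ and increases $J_{\rm c}$ by $O(\varepsilon)$. Second, rescaling $u$ and the cost by constants, we may assume $\max_i\|\Theta_i\|=1$. Then $\|D_i\|^{-2}\le\kappa$, and (10) gives

$$J_{\rm per}\le J_{\rm c}+\kappa\sum_i\gamma_i(1).$$

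It remains to prove that $\sum_i\gamma_i(1)\le\theta J_{\rm c}$.

Fix $i$. By Proposition 3.1, the program for $\gamma(1)$ is convex and strictly feasible. So there is a multiplier $X\succeq0$ such that

$$\gamma(1)\le f+\operatorname{tr}\bigl[(\Sigma^{-1}-X)Z\bigr]\quad\text{for all }\Sigma\succ0\text{ and all }K.\tag{17}$$

The program is invariant under changes of the interior coordinates, and $X$ and $S^{\mathsf T}PS$ transform by the same congruence. Choose the coordinates so that

$$S^{\mathsf T}PS=I,\qquad X=\operatorname{diag}(x_1,\dots,x_n).$$

Let $G=\mathbf W_i^{\mathsf T}PS$. Partitioned according to $(\beta_i,\beta_i')$, it has the form $G=\operatorname{col}(G',W^{\mathsf T})$, and $F=-\Theta^{\mathsf T}G$. By (1), $\mathbf AS=SA+\mathbf W_i\operatorname{col}(C,0)$. Multiplying (3) by $S^{\mathsf T}$ and $S$ therefore gives, for every $K$,

$$A_K+A_K^{\mathsf T}+G'^{\mathsf T}C_K+C_K^{\mathsf T}G'\preceq\Psi+F^{\mathsf T}F-F^{\mathsf T}K-K^{\mathsf T}F .\tag{18}$$

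Define $t_k=\theta$ if $x_k\le1$ and $t_k=0$ otherwise. Put $s_k=1/(x_k+t_k)$, and insert into (17) the pair

$$\Sigma=\operatorname{diag}(s_k),\qquad K=F\operatorname{diag}(1+t_k).$$

This pair need not be feasible. Let $g_k$, $g_k'$ and $q_k$ be the $k$th columns of $G$, $G'$ and $C_K$. Put $a_k=|\Theta^{\mathsf T}g_k|^2$, so that $a_k\le|g_k|^2$. The $k$th diagonal entry of (18) gives

$$2(A_K)_{kk}+2g_k'^{\mathsf T}q_k\le\Psi_{kk}-(1+2t_k)a_k .$$

We also have $-2s_kg_k'^{\mathsf T}q_k-s_k^2|q_k|^2\le|g_k'|^2$ and $|g_k'|^2+(WW^{\mathsf T})_{kk}=|g_k|^2$. Hence

$$Z_{kk}=2s_k(A_K)_{kk}+(WW^{\mathsf T})_{kk}-s_k^2|q_k|^2\le s_k\bigl(\Psi_{kk}-(1+2t_k)a_k\bigr)+|g_k|^2 .$$

Since $f=\sum_ks_k(t_k^2a_k+\Psi_{kk})$ and $\Sigma^{-1}-X=\operatorname{diag}(t_k)$, inequality (17) yields

$$\gamma(1)\le\sum_{k}\Bigl[s_k(1+t_k)(\Psi_{kk}-t_ka_k)+t_k|g_k|^2\Bigr].$$

If $x_k\le1$, then $1\le s_k(1+t_k)\le1+1/\theta$. If $x_k>1$, the $k$th term equals $\Psi_{kk}/x_k$. In both cases the $k$th term is at most $(1+1/\theta)\Psi_{kk}+\theta(|g_k|^2-a_k)$. Therefore

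$$\gamma(1)\le(1+1/\theta)\operatorname{tr}\Psi+\theta\operatorname{tr}\bigl[(I-\Theta\Theta^{\mathsf T})GG^{\mathsf T}\bigr].$$

Because $P^{1/2}S$ has orthonormal columns, $PSS^{\mathsf T}P\preceq P$. With $\alpha_j=\operatorname{tr}(\mathbf B_j^{\mathsf T}P\mathbf B_j)$, it follows that $\operatorname{tr}\Psi\le\sum_{j\ne i}\alpha_j$ and $GG^{\mathsf T}\preceq\mathbf W_i^{\mathsf T}P\mathbf W_i$. Since $I-\Theta\Theta^{\mathsf T}\succeq0$, we obtain

$$\gamma_i(1)\le(1+1/\theta)\sum_{j\ne i}\alpha_j+\theta\bigl(\operatorname{tr}(\mathbf W_i^{\mathsf T}P\mathbf W_i)-\alpha_i\bigr).$$

Sum over $i$. By (16), the terms in $\alpha_j$ cancel, and what remains is $\theta J_{\rm c}$. $\square$

The bound does not depend on the dimensions, the coupling strengths or the damping. It also covers networks that are unstable in open loop.

## 4 Analytical Examples

### 4.1 The Motivating Example Revisited

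In (5), we have $F_1=0$ and $\Psi_1=g^2I_2$. For $\mu=1$, the terms in $K$ cancel in the objective, and the local program becomes

$$\gamma_1^\star=\inf\bigl\{g^2\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1}-4:\ \Sigma\succ0,\ I-2\Sigma-\Sigma K^{\mathsf T}K\Sigma\succeq0\bigr\}.$$

The unconstrained minimizer $\Sigma=I/g$ is feasible with $K=0$, because $g\ge2$. Hence $\gamma_1^\star=4g-4$, and Theorem 3.2 gives $J^\star=8g-4$. The corresponding inputs are

$$u_1=\sqrt{2g(g-2)}\,\begin{bmatrix}\cos\omega t&\cos2\omega t\end{bmatrix}(\xi_1-\bar\xi_1),\qquad u_2=g(\bar\xi_1-w_2).$$

For $g=100$, the centralized cost is $400$ and the decentralized optimum is $796$. Every controller in Proposition 2.2 costs at least $5100$.

### 4.2 Worst-Case Networks

We finally show that the constant in Theorem 3.3 cannot be improved when $\kappa=1$.

**Theorem 4.1.** For every $N\ge2$, the supremum of $J^\star/J_{\rm c}$ over all networks (1) satisfying Assumption 2.1, $\kappa=1$ and $J_{\rm c}>0$ equals $\lambda_N$. The supremum is unchanged if $\mathbf A$ is required to be Hurwitz.

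*Proof.* Theorem 3.3 gives the upper bound. For the lower bound, put $s=1/\theta$, with $\theta$ as in (16). Let $b\in\mathbb R^n$ have all entries equal to $n^{-1/2}$. Let $T_n$ be strictly lower triangular, with every entry below the diagonal equal to $1/n$.

Put $A=T_n-I/n$. This matrix is Hurwitz. The pair $(A,b)$ is controllable, because the first nonzero entry of $T_n^kb$ is in position $k+1$. Moreover,

$$A+A^{\mathsf T}+(3/n)I=bb^{\mathsf T}.\tag{19}$$

Consider the network

$$
\begin{aligned}
dw_i&=(-w_i+u_i)\,dt+d\beta_i,\qquad d\xi_i=A\xi_i\,dt+s\,b\,d\beta_i'\qquad(i<N),\\
dw_N&=Aw_N\,dt+b\,(u_N\,dt+d\beta_N),
\end{aligned}
$$

with scalar inputs and noises. Let $z=w_N+\sum_{i<N}\xi_i$ and $x^{\mathsf T}\mathbf Qx=(3/n)|z|^2$. Then $\mathbf A$ is Hurwitz, Assumption 2.1 holds, and $\kappa=1$. By (19), $x^{\mathsf T}Px=|z|^2$. Consequently,

$$J_{\rm c}=1+(N-1)s^2,\qquad F_i=0,\quad\Psi_i=bb^{\mathsf T}\quad(i<N).$$

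For $i<N$, the $i$th term of (12) is $\langle\tilde u_i^2+(b^{\mathsf T}e_i)^2\rangle$. This is the left side of (13) with $\Gamma=b^{\mathsf T}$. Hence

$$J^\star\ge J_{\rm c}+2(N-1)\operatorname{tr}_+(A+sbb^{\mathsf T}).\tag{20}$$

Let $\ell=\log(1+1/s)$ and $\zeta_k=\exp((\ell+2\pi\mathrm ik)/n)$, so that $s(\zeta_k^n-1)=1$. For $v=(1,\zeta_k,\dots,\zeta_k^{n-1})^{\mathsf T}$, we have

$$\bigl((T_n+sbb^{\mathsf T})v\bigr)_j=\frac{\zeta_k^{j-1}-1+s(\zeta_k^n-1)}{n(\zeta_k-1)}=\frac{v_j}{n(\zeta_k-1)} .$$

Thus $A+sbb^{\mathsf T}$ has the eigenvalues $1/(n(\zeta_k-1))-1/n$, which are distinct for distinct $k$ modulo $n$. For each fixed $k$, the eigenvalue tends to $1/(\ell+2\pi\mathrm ik)$ as $n\to\infty$. Summing over finitely many $k$ and then enlarging the range gives

$$\liminf_{n\to\infty}2\operatorname{tr}_+(A+sbb^{\mathsf T})\ge\sum_{k\in\mathbb Z}\frac{2\ell}{\ell^2+4\pi^2k^2}=\coth\frac\ell2=1+2s .$$

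By (16), $N-1=\theta^2/(1+\theta)$. Inserting this and $s=1/\theta$ into (20), we conclude that

$$\liminf_{n\to\infty}\frac{J^\star}{J_{\rm c}}\ge1+\frac{(N-1)(1+2s)}{1+(N-1)s^2}=1+\theta=\lambda_N .\qquad\square$$

## 5 Concluding Remarks

For the networks (1) under Assumption 2.1, we determined what several operators can achieve by measuring their own states and the interconnection signals.

- If boundary actuation is the most efficient actuation in each subsystem, the optimum over all nonlinear controllers splits into local semidefinite programs. A common feedback with periodic retrofit modules approaches it.
- If the efficiencies are also equal, the worst-case price of decentralization is exactly $\lambda_N$. No finite bound holds for linear time-invariant controllers.

The optimum is in general obtained only as a limit of increasing carrier frequencies, with error $O(1/\omega)$. When some $\kappa_i>1$, Theorem 3.2 determines the excess cost only within the factor $\max_i\kappa_i$. The exact optimum remains open in that case, for noisy local output feedback, and for three or more operators who see only their neighbors' interconnection signals.
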